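# The least algebraic degree of symmetric Bayes covariant classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-class classification; Pairwise coupling; Bayes covariance; Bradley–Terry model; Algebraic degree

## Abstract

A method for combining pairwise classifiers is Bayes covariant if it commutes with changes of class priors. The method of Šuch and Barreda has this property, but its posteriors are irrational functions of the inputs. We ask how much irrationality is unavoidable when all $K\ge3$ classes are treated alike. We prove that the least algebraic degree is $K$ for odd $K$ and $K/2$ for even $K$, compared with $K^{K-2}$ for their method. The minimum is attained by piecewise algebraic methods of any prescribed finite smoothness. A single radical suffices at each input if $K$ is prime or $K=4$. Every symmetric semialgebraic method of smaller degree violates covariance by at least $1/2$ in total variation in the worst case.

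## 1. Introduction

A multi-class classifier is often assembled from binary ones, one for each pair of classes. Their outputs rarely agree with a single posterior distribution, so a combining method has to reconcile them. Well-known choices are those of Hastie and Tibshirani [2], Wu et al. [3] and Price et al. [4].

Class priors may change after the classifiers have been trained. Šuch and Barreda [1] call a method *Bayes covariant* if the new priors can be applied either before or after combining, with the same result. They constructed such a method, which was later applied to neural networks [6]. They also showed that four earlier methods are not Bayes covariant: for three classes, symmetry and covariance force a cube root, whereas those methods are rational.

That argument rests on a uniqueness theorem for three classes. With more classes there are many covariant methods, and one can ask which is algebraically simplest. The answer is governed by

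$$m=\gcd\Big(K,\binom K2\Big)=\begin{cases}K&\text{for odd }K,\\K/2&\text{for even }K.\end{cases}\tag{1}$$

For methods that do not depend on the labelling of the classes, we prove the following.

- Bayes covariance requires algebraic degree at least $m$ (Theorem 1).
- For four classes, an analytic formula with one square root is Bayes covariant (Theorem 2).
- For every $K\ge3$ and every finite $s$, a piecewise algebraic Bayes covariant method of class $C^s$ attains degree $m$ (Theorem 3). For prime $K$ it can be chosen to use one $K$th root at each input (Theorem 4).
- A semialgebraic method of degree below $m$ is not even approximately covariant in the worst case (Theorem 5).

The closest earlier work concerns reciprocal matrices in decision theory. There the method of [1] is the row geometric mean [7], characterized axiomatically in [8]. Saaty's eigenvector method [9] is also symmetric and covariant [10, Lemma 2.2]. We show that these two methods have degrees $K^{K-2}$ and $K$. The eigenvector method is therefore optimal for odd $K$, and our construction halves its degree for even $K$.

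Three ideas come from elsewhere. The test matrix of Section 3 is known to have a Perron root involving $t^{2/K}$ [11, Section 7]. The triple products of Section 5 are Brauer factor sets, as used for generic division algebras in [12], and the count (1) is borrowed from the classical bound on the index of the tensor square of a division algebra of degree $K$ [13]. That theory concerns generic inputs and does not supply positive or continuous posteriors. Finally, breaking symmetry with continuous weights is the idea behind weighted frames [14]. Averaging posteriors in that manner can multiply their degrees, so we glue by matrix products instead.

## 2. Combining methods and their degree

Let $K\ge3$. The input consists of pairwise probabilities $0<r_{ij}<1$ with $r_{ij}+r_{ji}=1$. We pass to the matrix $X$ of odds $x_{ij}=r_{ij}/r_{ji}$, with $x_{ii}=1$. The set $\mathcal F$ of these matrices has coordinates $x_{ij}>0$, $i<j$. A *combining method* $M$ assigns a probability vector to each $X\in\mathcal F$.

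A reweighing vector $q>0$, with diagonal matrix $D_q$, acts by
$$X^q=D_qXD_q^{-1},\qquad p^q\propto D_qp.$$
We identify a permutation $\gamma\in S_K$ with its matrix and write $\gamma\cdot X=\gamma X\gamma^{-1}$. The method is *Bayes covariant* if $M(X^q)=M(X)^q$, and *symmetric* if $M(\gamma\cdot X)=\gamma M(X)$.

Together these conditions imply that $M$ solves the Bradley–Terry equations $x_{ij}=p_i/p_j$ whenever they are solvable. Without symmetry our question is trivial, since $p_i\propto x_{i1}$ is covariant.

**Definition.** A method has *degree at most $d$* if there is a countable field $k\subset\mathbb R$ such that, for every $X\in\mathcal F$, the entries of $M(X)$ generate an extension of $k(X)$ of degree at most $d$. Its *degree* is the least such $d$.

The field $k$ holds any constants used by the method. An algorithm using only arithmetic and comparisons has degree one. If it also takes one root of a polynomial of degree $d$, its degree is at most $d$. All our constructions use $k=\mathbb Q$.

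A function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. We call it *piecewise rational* if, in addition, its value at each $X$ lies in $\mathbb Q(X)$. We use the following standard facts [15].

- A semialgebraic function on an open set is analytic on finitely many connected open sets with dense union. In one variable it has a Puiseux expansion at infinity.
- Partial derivatives of differentiable semialgebraic functions are semialgebraic.
- (Łojasiewicz inequality, [15, Proposition 2.6.4].) Let $\delta$ be continuous and semialgebraic on $\mathcal F$, and let $g$ be continuous and semialgebraic on $\{\delta\ne0\}$. Then for some $L$ the function $\delta^Lg$, extended by zero, is continuous on $\mathcal F$.

**Lemma 1.** *Let $f$ be analytic on a connected open set $U\subset\mathbb R^n$, and let $k\subset\mathbb R$ be a countable field. Suppose $f(x)$ has degree at most $d$ over $k(x)$ for almost every $x$. Then $P(x,f(x))=0$ on $U$ for some nonzero polynomial $P$ of degree at most $d$ in its last variable.*

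**Proof.** There are countably many such polynomials over $k$, and almost every $x$ satisfies one of the corresponding equations. One equation therefore holds on a set of positive measure, and by analyticity it holds on $U$. □

## 3. A lower bound

Let $T(t)$ be the matrix with $x_{ij}=t$ for all $i<j$. Reweigh it by
$$q_i=t^{2i/K}.\tag{2}$$
For $i\ne j$, the $(i,j)$ entry becomes $t^{1-2b/K}$, where $b\in\{1,\dots,K-1\}$ is the residue of $j-i$ modulo $K$. So $T(t)^q$ is circulant, and every symmetric method satisfies
$$M(T(t)^q)=(1/K,\dots,1/K).\tag{3}$$

**Theorem 1.** *Every symmetric Bayes covariant method has degree at least $m$. If the method is continuous and semialgebraic, this remains true when any set of inputs of measure zero is disregarded.*

**Proof.** By (3) and covariance, $f=M_1/M_2$ satisfies $f(T(t))=t^{2/K}$. The fraction $2/K$ has reduced denominator $m$. Hence $t^{2/K}$ has degree $m$ over $k(t)$ whenever $t$ is transcendental over $k$. This proves the first claim.

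For the second, suppose the degree is below $m$ almost everywhere. Use the coordinates $t=x_{12}$ and $u_{ij}=x_{ij}-t$ for the other pairs $i<j$. Choose a box about $T(2)$ on which $M_2>0$. By Lemma 1 and continuity, on this box
$$\prod_\nu P_\nu(X,f(X))=0$$
for finitely many nonzero polynomials $P_\nu$, each of degree below $m$ in its last variable.

Divide each $P_\nu$ by the highest power of $u_{13}$ that divides it. The identity survives by continuity, and setting $u_{13}=0$ now leaves every factor a nonzero polynomial. Repeat this for the remaining $u_{ij}$. Then one of the resulting polynomials vanishes at $(t,t^{2/K})$ on an interval. This is impossible, since $t^{2/K}$ has degree $m$ over $\mathbb R(t)$. □

## 4. A method for four classes

For three classes the cube root of [1] attains the bound. For four classes the bound is only two, and a construction in plane geometry attains it.

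**Theorem 2.** *For $K=4$ there is a symmetric, Bayes covariant, real analytic method whose posteriors are positive and are rational functions of the $r_{ij}$ and of one square root.*

**Proof.** Let $V$ be the real vector space generated by six vectors $\zeta_{ij}=\zeta_{ji}$, $i\neq j$, subject to the four relations
$$\sum_{j\ne i}r_{ij}\zeta_{ij}=0.\tag{4}$$
Let $\{i,j,l,h\}=\{1,2,3,4\}$. In the $4\times6$ matrix of relations, delete the columns $ij$ and $il$. The remaining determinant is
$$\pm\, r_{ih}(r_{jl}r_{lh}r_{hj}+r_{lj}r_{hl}r_{jh})\ne0.$$
So $V$ is a plane, and $\zeta_{ij},\zeta_{il}$ is always a basis. We take coordinates in the basis $\zeta_{12},\zeta_{13}$. They are rational functions without poles on $\mathcal F$.

By (4), the vectors $v_{ij}=r_{ij}\zeta_{ij}$, $j\neq i$, are the sides of a nondegenerate triangle $\Delta_i$. Its area $\alpha_i$ is a rational function, because the relevant determinant has constant sign. Give $V$ the inner product
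$$\langle u,w\rangle=u'Q^{-1}w,\qquad Q=\sum_{i\ne j}\frac{v_{ij}v_{ij}'}{\alpha_i}.$$
A change of basis only multiplies this inner product by a positive constant.

Reweighing replaces $r_{ij}$ by $q_ir_{ij}/n_{ij}$, where $n_{ij}=q_ir_{ij}+q_jr_{ji}$. Identify the new plane with the old one by sending the new $\zeta_{ij}$ to $n_{ij}\zeta_{ij}$. Then $\Delta_i$ is dilated by $q_i$. The inner product, up to scale, and the direction of each $\zeta_{ij}$ are unchanged.

Group the six vectors according to the pairings $12|34$, $13|24$ and $14|23$. When all $r_{ij}=1/2$, the two vectors in each group coincide. Vectors from different groups are never parallel, and $\mathcal F$ is connected. Thus the four determinants between any two groups always have a common sign.

It follows that each group spans a pointed cone, and that these three cones and their negatives meet pairwise only at the origin. The three opening angles therefore sum to less than $\pi$. Let $\phi_{ij}$ be the signed angle to $\zeta_{ij}$ from the bisector of its cone, and put $\psi_i=\sum_{j\ne i}\phi_{ij}$. This sum has one term from each cone, so $|\psi_i|<\pi/2$. Define
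$$p_i\propto\varrho_i\cos\psi_i,\tag{5}$$
where $\varrho_i$ is the circumradius of $\Delta_i$. This is positive, analytic and independent of the orientation of $V$. It is symmetric by construction. It is covariant because reweighing multiplies $\varrho_i$ by $q_i$, up to a common factor, and preserves $\psi_i$.

To find its degree, identify $V$ isometrically with $\mathbb C$ and set
$$z_i=\prod_{j\ne i}\zeta_{ij},\qquad \Omega=\prod_{i<j}\zeta_{ij}.$$
If $\beta$ is the sum of the arguments of the three bisectors, then $\arg z_i=\beta+\psi_i$ and $\arg\Omega=2\beta$. Also $\varrho_i\propto|z_i|\,\alpha_i^{-1}\prod_{j\ne i}r_{ij}$. Multiplying (5) by $2|z_1||\Omega|\cos\psi_1$ gives
$$p_i\propto\frac{\prod_{j\ne i}r_{ij}}{\alpha_i}\Big(|\Omega|\operatorname{Re}(z_i\bar z_1)+\operatorname{Re}(z_iz_1\bar\Omega)\Big).\tag{6}$$

Both real parts are taken of products of terms $\zeta\bar\zeta'=\langle\zeta,\zeta'\rangle\pm\sqrt{-1}\det(\zeta,\zeta')$, with determinants computed in an orthonormal basis. A product of two such determinants is a Gram determinant, so both real parts are rational in the $r_{ij}$. The only irrational quantity in (6) is
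$$|\Omega|=\Big(\prod_{i<j}\langle\zeta_{ij},\zeta_{ij}\rangle\Big)^{1/2}.\qquad\square$$

## 5. A general method of least degree

**Theorem 3.** *For every $K\ge3$ and every integer $s\ge0$ there is a symmetric, Bayes covariant, semialgebraic method of class $C^s$ and degree $m$, with positive posteriors.*

We shall replace $X$ by a positive matrix of rank at most $m$ and take its Perron vector. The matrix is built by induction over subgroups $\Gamma\le S_K$.

Call a $K\times K$ matrix function $F$ *$\Gamma$-covariant* if
$$F(X^q)=D_qF(X)D_q^{-1},\qquad F(\gamma\cdot X)=\gamma F(X)\gamma^{-1}\quad(\gamma\in\Gamma).$$
Let $\mathcal B$ be a family of disjoint nonempty sets of classes, called *blocks*. We say that $F$ has *pattern $\mathcal B$* if $F_{ij}>0$ when $i$ and $j$ lie in the same block, and $F_{ij}=0$ otherwise. We write $F_B$ for the diagonal block indexed by $B$.

For each of the $n=K(K-1)(K-2)$ ordered triples $\tau=(i,j,l)$ of distinct classes, put $c_\tau=x_{ij}x_{jl}x_{li}$. These numbers are unchanged by reweighing. They determine $X$ up to reweighing, as one sees by making the first column of $X$ equal to one. Define
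$$\ell_X(\gamma)=\max_\tau|c_{\gamma\tau}-c_\tau|,\qquad Z_\Gamma=\{X:\ell_X(\gamma)=0\text{ for all }\gamma\in\Gamma\}.$$

Finally, let $\Gamma^\circ$ be the subgroup generated by the elements of $\Gamma$ that fix a class or exchange two classes. It is normal in $\Gamma$, and it contains the stabilizer of every class and of every unordered pair. Also $\Gamma'\le\Gamma$ implies $\Gamma'^\circ\le\Gamma^\circ$.

The first lemma deals with inputs in $Z_\Gamma$.

**Lemma 2.** *Let $\mathcal B$ be a $\Gamma$-invariant family of $\Gamma^\circ$-orbits of classes. There is a $\Gamma$-covariant matrix $C$ with pattern $\mathcal B$, whose entries are Laurent polynomials over $\mathbb Q$, such that every $C_B$ has rank one on $Z_\Gamma$.*

**Proof.** Put $v_i=(\prod_lx_{il})^{1/K}$ and
$$y_{ij}=x_{ij}v_j/v_i=\Big(\prod_lx_{ij}x_{jl}x_{li}\Big)^{1/K}.$$
On $Z_\Gamma$ we have $y_{\gamma i,\gamma j}=y_{ij}$ for all $\gamma\in\Gamma$. If $\gamma^2l=l$, then $y_{\gamma l,l}=y_{l,\gamma l}$, so both equal one. Therefore, on $Z_\Gamma$,
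$$x_{\gamma i,\gamma l}\,x_{\gamma l,l}\,x_{li}=v_{\gamma i}/v_i\quad\text{for every }i.$$
Such elements $\gamma$ generate $\Gamma^\circ$. Multiplying these identities gives, for $i$ and $j$ in one block, a monomial $g_{ij}$ that equals $v_i/v_j$ on $Z_\Gamma$. On all of $\mathcal F$, reweighing multiplies $g_{ij}$ by $q_i/q_j$. Set
$$C_{ij}(X)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}g_{\gamma i,\gamma j}(\gamma\cdot X)$$
within blocks, and $C_{ij}=0$ elsewhere. This matrix is $\Gamma$-covariant, and within blocks it equals $v_i/v_j$ on $Z_\Gamma$. □

The second lemma breaks the symmetry away from $Z_\Gamma$. Below, $\pi$ runs over ordered partitions of the $n$ triples into at least two nonempty parts. The subgroup $\Gamma_\pi\le\Gamma$ consists of the elements that preserve each part.

**Lemma 3.** *There are piecewise rational $C^s$ functions $\theta_\pi:\mathcal F\setminus Z_\Gamma\to[0,1]$ with the following properties.*

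*(a) $\theta_\pi(X^q)=\theta_\pi(X)$, and $\theta_{\gamma\pi}(\gamma\cdot X)=\theta_\pi(X)$ for $\gamma\in\Gamma$.*

*(b) At each $X$ some $\theta_\pi$ equals one. For each number of parts, at most one $\theta_\pi(X)$ is nonzero.*

*(c) If $\theta_\pi(X)>0$, then $\Gamma_\pi\ne\Gamma$, and $\Gamma_\pi=\{\gamma\in\Gamma:\ell_X(\gamma)\le b\}$ for some $b$.*

**Proof.** Let $a_\tau$ be $c_\tau$ minus its mean over the $\Gamma$-orbit of $\tau$. Then $\rho=\sum a_\tau^2$ is positive outside $Z_\Gamma$. Let $\sigma_\pi$ be the sum of $(a_\tau-a_{\tau'})^2$ over pairs in the same part of $\pi$.

Choose a piecewise polynomial $C^s$ function $h:\mathbb R\to[0,1]$ with rational coefficients, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. With $\kappa=2n^3(2n^2)^{2n}$, set
$$\theta_\pi=\prod h\Big(\kappa\,\frac{(a_\tau-a_{\tau'})|a_\tau-a_{\tau'}|-\sigma_\pi}{\rho}\Big),$$
where the product is over all $\tau$ lying in an earlier part than $\tau'$. A factor vanishes near any point where $a_\tau=a_{\tau'}$, so $\theta_\pi$ is $C^s$. Property (a) is immediate.

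Suppose $\theta_\pi(X)>0$. Differences between parts then exceed $\sqrt{\sigma_\pi}$, while differences within parts do not. Thus $\pi$ is obtained by cutting the decreasing list of the $a_\tau$ at its strictly largest gaps, and it is determined by its number of parts.

For $\gamma\in\Gamma$ we have $a_{\gamma\tau}-a_\tau=c_{\gamma\tau}-c_\tau$. This gives the description of $\Gamma_\pi$ in (c), with $b=\sqrt{\sigma_\pi}$. If $\Gamma_\pi$ were all of $\Gamma$, every part would have mean zero, although the parts are strictly ordered. This proves (c).

It remains to find a weight equal to one. Let $b_1\ge\dots\ge b_{n-1}$ be the gaps in the list, and put $b_n=0$. Since $\sum a_\tau=0$, we have $\rho\le n^3b_1^2$. Take the first $j$ with $b_{j+1}\le b_j/(2n^2)$, so that $b_j\ge b_1/(2n^2)^n$. Cut the list at its $j$ largest gaps. Differences within parts are at most $b_j/(2n)$, so $\sigma_\pi\le b_j^2/4$. Every argument of $h$ is then at least $3\kappa b_j^2/(4\rho)\ge1$. □

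**Lemma 4.** *Let $\mathcal B$ be a nonempty $\Gamma$-invariant family of blocks, each preserved by $\Gamma^\circ$, and let $\mu$ be the number of $\Gamma$-orbits on $\mathcal B$. Suppose that the set of classes and the set of unordered pairs can each be split into $\mu$ $\Gamma$-invariant parts of equal size. Then there is a $\Gamma$-covariant, piecewise rational $C^s$ matrix $F$ on $\mathcal F$, with pattern $\mathcal B$ and rank at most $m$ everywhere.*

**Proof.** We use induction on $|\Gamma|$.

*Step 1: refining the blocks.* For each $\Gamma$-orbit of blocks, choose one $\Gamma$-orbit of classes inside their union. Let $\mathcal B'$ consist of the $\Gamma^\circ$-orbits in the chosen sets. Each block of $\mathcal B'$ lies in a block of $\mathcal B$, and each block of $\mathcal B$ contains one of $\mathcal B'$.

Let $X_{\mathcal B}$ be $X$ with all entries outside the diagonal blocks of $\mathcal B$ set to zero. If $F'$ solves the problem for $\mathcal B'$, then $X_{\mathcal B}F'X_{\mathcal B}$ solves it for $\mathcal B$. We may therefore assume $\mathcal B=\mathcal B'$. As a $\Gamma$-set, $\mathcal B$ now consists of $\mu$ copies of $\Gamma/\Gamma^\circ$.

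*Step 2: counting.* Every $\Gamma$-orbit of classes or of pairs maps equivariantly onto $\Gamma/\Gamma^\circ$, with fibres of equal size. So $[\Gamma:\Gamma^\circ]$ divides both $K/\mu$ and $\binom K2/\mu$. By (1),
$$|\mathcal B|=\mu\,[\Gamma:\Gamma^\circ]\ \text{ divides }\ m.\tag{7}$$

A subgroup $\Gamma'\le\Gamma$ has $\nu=[\Gamma:\Gamma'\Gamma^\circ]$ orbits on $\Gamma/\Gamma^\circ$, all of the same size. It therefore has $\mu\nu$ orbits on $\mathcal B$. Taking preimages splits every $\Gamma$-orbit of classes or pairs into $\nu$ equal $\Gamma'$-invariant parts. Hence $(\Gamma',\mathcal B)$ again satisfies the hypotheses.

Let $C$ be given by Lemma 2, and write $Z=Z_\Gamma$. On $Z$, the rank of $C$ is at most $m$ by (7). If $Z=\mathcal F$, we take $F=C$. This includes the trivial group and starts the induction.

*Step 3: gluing outside $Z$.* Consider the partitions $\pi$ for which $\theta_\pi$ is not identically zero. For one $\pi$ in each $\Gamma$-orbit, induction gives a matrix $F_\pi$ for $(\Gamma_\pi,\mathcal B)$. For the others, put
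$$F_{\gamma\pi}(X)=\gamma F_\pi(\gamma^{-1}\cdot X)\gamma^{-1}.$$
This is well defined because $F_\pi$ is $\Gamma_\pi$-covariant. On $\mathcal F\setminus Z$, form the product, in increasing order of $u$,
$$G=\prod_{u=2}^n\Big(I+\sum_{\pi\text{ with }u\text{ parts}}\theta_\pi\,(F_\pi-I)\Big).\tag{8}$$
By Lemma 3(b), each factor is a convex combination of $I$ and at most one $F_\pi$, and some factor equals an $F_\pi$. So $G$ has pattern $\mathcal B$ and rank at most $m$. It is also $\Gamma$-covariant, piecewise rational and $C^s$.

*Step 4: extending across $Z$.* For an integer $N$ chosen below, define $F$ blockwise by
$$F_B=\frac{C_B^NG_BC_B^N}{\operatorname{tr}(C_B^NG_BC_B^N)}\ \text{ outside }Z,\qquad F_B=\frac{C_B}{\operatorname{tr}C_B}\ \text{ on }Z,\tag{9}$$
with zero entries elsewhere. This matrix is $\Gamma$-covariant and piecewise rational. It has pattern $\mathcal B$ and rank at most $m$. Only smoothness at $Z$ remains to be shown.

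Let $\lambda$ be the Perron root of $C_B$, and let $\Pi$ be the corresponding spectral projector. Both are analytic and semialgebraic on $\mathcal F$, and $\Pi$ is positive of rank one. The matrix $E=C_B/\lambda-\Pi$ vanishes on $Z$, and $(C_B/\lambda)^N=\Pi+E^N$. Put $H=G_B/\operatorname{tr}(\Pi G_B)$, so that $\Pi H\Pi=\Pi$. Outside $Z$,
$$F_B=\frac{\Pi+S}{1+\operatorname{tr}S},\qquad S=E^NH\Pi+\Pi HE^N+E^NHE^N,$$
while $F_B=\Pi$ on $Z$.

Let $\delta$ be the distance to $Z$. By the Łojasiewicz inequality, there is an $L$ such that the derivatives of $H$ of order at most $s$ are locally $O(\delta^{-L})$, for all blocks. The derivatives of $E^N$ of order at most $s$ are locally $O(\delta^{N-s})$. For $N=L+s+2$, those of $S$ are therefore locally $O(\delta^2)$. Hence $S$, extended by zero, is $C^s$, and so is $F$. □

**Proof of Theorem 3.** Apply Lemma 4 with $\Gamma=S_K$ and a single block containing all classes. Let $M(X)$ be the normalized Perron vector of the positive matrix $F(X)$. The method is symmetric and Bayes covariant because $F$ is $S_K$-covariant. It is semialgebraic and $C^s$ because the Perron vector is an analytic semialgebraic function of a positive matrix.

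Since $F(X)$ has rank at most $m$, its characteristic polynomial is $y^{K-m}$ times a polynomial of degree $m$ over $\mathbb Q(X)$. The Perron root $\lambda$ is a root of the second factor. It is a simple eigenvalue, so $M(X)$ has entries in $\mathbb Q(X)(\lambda)$. The degree is thus at most $m$, and Theorem 1 gives equality. □

For prime $K$, the polynomial equation can be replaced by a radical.

**Theorem 4.** *If $K\ge3$ is prime, the method in Theorem 3 can be chosen so that, for every $X$, the entries of $M(X)$ lie in $\mathbb Q(X)(w)$ for some $w>0$ with $w^K\in\mathbb Q(X)$.*

**Proof.** We repeat the induction with a single $\Gamma$-invariant block. This time we require rank one and allow semialgebraic entries. If $\Gamma=\Gamma^\circ$, Step 1 again produces a single block, and Steps 3 and 4 preserve rank one.

If $\Gamma\ne\Gamma^\circ$, then $[\Gamma:\Gamma^\circ]$ divides the size of every orbit of classes, so it equals $K$. Then $\Gamma$ is transitive and $\Gamma^\circ$ fixes every class. Thus $\Gamma$ is generated by a $K$-cycle, and the block contains all classes. In this case we stop the induction and give $F$ directly.

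For each of the $K-1$ generators $\sigma$ of $\Gamma$, define $w_\sigma$ and a positive vector $p^{(\sigma)}$, up to scale, by
$$w_\sigma=\Big(\prod_ix_{i,\sigma i}\Big)^{1/K},\qquad p^{(\sigma)}_i/p^{(\sigma)}_{\sigma i}=x_{i,\sigma i}/w_\sigma.$$
Put $p_i=\prod_jx_{ij}\big/\prod_\sigma p_i^{(\sigma)}$ and $F_{ij}=p_i/p_j$. Up to a common factor, reweighing multiplies $p_i$ by $q_i^K/q_i^{K-1}$. Since $\Gamma$ is abelian, $F$ is $\Gamma$-covariant.

Fix a generator $\gamma$, and write $\gamma=\sigma^{b(\sigma)}$ for each $\sigma$. Every ratio $p_i/p_{\gamma i}$ is a monomial in $X$ times $w=\prod_\sigma w_\sigma^{b(\sigma)}$. So the entries of $F$ lie in $\mathbb Q(X)(w)$. Moreover, $F$ depends only on $\Gamma$, so its definition is compatible with the relabelling in Step 3.

Now evaluate the matrix for $S_K$ at a given $X$. A subgroup contributes only if it is reached through a chain of weights that are all nonzero at $X$. By Lemma 3(c), every such subgroup has the form $\{\gamma\in S_K:\ell_X(\gamma)\le b\}$. These sets are nested, so at most one has order $K$, and at most one radical occurs. Any normalized column of the resulting rank-one matrix is the required posterior. □

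## 6. Comparison with earlier methods

We measure the failure of covariance by the *defect*
$$\operatorname{def}(M)=\sup_{X,q}\ \tfrac12\big\|M(X^q)-M(X)^q\big\|_1.$$

**Theorem 5.** *If $M$ is symmetric and semialgebraic, of degree $d<m$, then*
$$\operatorname{def}(M)\ge\max\Big(\frac12,\ 1-\frac dm\Big).$$

**Proof.** The germs at $t=\infty$ of the functions $M_i(T(t))$ generate a finite extension $\mathbb L$ of $\mathbb R(t)$. Some integer combination of them is a primitive element, so Lemma 1 gives $[\mathbb L:\mathbb R(t)]\le d$.

Each nonzero element of $\mathbb L$ is asymptotic to a constant times $t^u$, with $u$ rational. Elements whose exponents are distinct modulo $\mathbb Z$ are linearly independent over $\mathbb R(t)$. The exponents therefore form a group $\frac1e\mathbb Z$ with $e\le d$.

Let $u_i$ be the exponent of $M_i(T(t))$, with $u_i=-\infty$ for a zero germ, and take $q$ from (2). As $t\to\infty$, the mass of $M(T(t))^q$ concentrates on the set $J$ of indices maximizing $u_i+2i/K$.

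For $i,j\in J$ we have $2e(i-j)/K\in\mathbb Z$. Hence $m/g$ divides $i-j$, where $g=\gcd(m,e)$, and so $|J|\le Kg/m$. Comparison with (3) gives $\operatorname{def}(M)\ge1-g/m$. Finally, $g\le d$, and $g\le m/2$ because $g$ is a proper divisor of $m$. □

The two methods of Wu et al. [3], the method of Price et al. [4] and that of Šuch et al. [5] are symmetric and rational (see [1, Section 6]). Their defect is therefore at least $1-1/m$. For odd $K$ this equals $1-1/K$, the defect of the method that ignores its input and returns the uniform distribution. The same bound holds for any fixed number of iterations of a symmetric rational update from a uniform start. It does not apply to the exact optimizer of Hastie and Tibshirani [2], whose degree we have not bounded.

We next compute the degrees of the two classical covariant methods.

**Theorem 6.** *The method of Šuch and Barreda has degree $K^{K-2}$. The eigenvector method has degree $K$.*

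**Proof.** The least squares solution in [1] is $p_i\propto v_i=(\prod_jx_{ij})^{1/K}$. Its entries generate the same field over $k(X)$ as the products
$$\prod_iv_i^{a_i}=\prod_{i<j}x_{ij}^{(a_i-a_j)/K},\qquad a\in\mathbb Z^K,\quad\sum_ia_i=0.$$
The exponents on the right are integers exactly when all $a_i$ are congruent modulo $K$. Modulo such vectors there are $K^{K-2}$ classes of vectors $a$. Their representatives span the field, and they are linearly independent when the $x_{ij}$, $i<j$, are algebraically independent over $k$. This proves the first claim.

The eigenvector method returns the Perron vector of $X$, so its degree is at most $K$. For the reverse inequality, put $x_{i,i+1}=t$ for $i<K$ and $x_{K1}=t^2$, with all remaining pairs tied. After reweighing by $q_i=t^{-i/K}$, each row has one entry $t^{1+1/K}$, and its other entries are $O(t)$. The Perron root lies between the smallest and largest row sums, so it is asymptotic to $t^{1+1/K}$. It therefore has degree at least $K$ over $\mathbb R(t)$. Since it belongs to the field generated by the input and the posterior, Lemma 1 completes the proof. □

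**Table 1.** Degrees of symmetric Bayes covariant methods.

| $K$ | 3 | 4 | 5 | 6 | 9 | 10 |
|---|---|---|---|---|---|---|
| Šuch–Barreda | 3 | 16 | 125 | 1296 | 4782969 | $10^8$ |
| Eigenvector | 3 | 4 | 5 | 6 | 9 | 10 |
| Least possible | 3 | 2 | 5 | 3 | 9 | 5 |

## 7. Practical consequences

Degree describes which operations an exact method needs. It does not count how many it performs. The recursion in Section 5 is very large, and we do not propose it as a faster substitute for the geometric mean. The main practical conclusion is Theorem 5: a symmetric rule built from a bounded number of arithmetic operations and comparisons cannot be uniformly close to covariant.

On the other hand, requiring the least degree places essentially no restriction on predictions over a compact range of inputs.

**Theorem 7.** *Let $M^0$ be a continuous, symmetric, Bayes covariant method with positive posteriors. Let $A\subset\mathcal F$ be compact, and let $\varepsilon>0$. The method in Theorem 3 can be chosen so that $|\log(M_i/M_i^0)|\le\varepsilon$ for all $i$, on $A$ and on all its reweighings.*

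**Proof.** Enlarge $A$ so that it is invariant under $S_K$. The function $x_{ji}M_i^0/M_j^0$ is unchanged by reweighing, so it is a positive continuous function of the $c_\tau$. Approximate it on $A$, within a factor $e^{\pm\varepsilon/2}$, by an everywhere positive polynomial in the $c_\tau$ over $\mathbb Q$. For example, use the square of a polynomial plus a small constant.

Multiply by $x_{ij}$ and average over $S_K$ as in Lemma 2. This gives a positive, rational, $S_K$-covariant matrix $W$. On $A$, the entry $W_{ij}$ is within a factor $e^{\pm\varepsilon/2}$ of $M_i^0/M_j^0$.

If $\tilde M$ is any method from Theorem 3, then $M\propto W\tilde M$ has the same properties. Moreover, $(W\tilde M)_i$ is within a factor $e^{\pm\varepsilon/2}$ of $M^0_i\sum_j\tilde M_j/M^0_j$. Normalizing gives the bound on $A$, and covariance extends it to all reweighings. □

## 8. Conclusion

The cube root found by Šuch and Barreda is the first case of a general law. A symmetric Bayes covariant method on $K\ge3$ classes needs algebraic degree $K/\gcd(K,2)$, and this degree suffices at every finite order of smoothness. Below it, symmetric semialgebraic methods have defect at least $1/2$.

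The minimum is attained by a real analytic method when $K$ is odd or $K=4$. For even $K\ge6$ our construction is piecewise, and we have not determined whether a real analytic method of degree $K/2$ exists.
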